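# LEARNING DEEP PLANAR MONOTONE NETWORKS FROM QUERIES IS EASY

Claude

*Autonomous unpublished manuscript*

*(bounded fan-in, inputs on a line in a known order)*

## Abstract

J. Šíma proved that loading Judd's deep triangular architecture is NP-complete. We show that depth is no obstacle when the learner may query the target, the nodes are monotone and the wires do not cross. Consider a Boolean network with $n$ inputs on a line in a known order. It has monotone nodes of fan-in at most $r$ and is drawn upward without crossings, except that the wires leaving $k$ nodes may be inhibitory and may cross freely. We identify its function exactly, from membership queries alone, in deterministic time $n^{O(r(k+1))}$. The wiring is unknown, and the bound does not depend on the depth or size of the network. For $r=2$ and $k=0$, the learner can return a monotone configuration of a triangular architecture of depth $O(n^4)$ whose stimulus is padded with zeros. The exponent must grow linearly with $k$, and triangular networks over Šíma's node function set {OR, NAND} require exponentially many queries.

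## 1. The Relevance of Loading with Queries

J.S. Judd (1990) introduced the loading problem in order to find design principles for networks that can be trained efficiently. He found such principles for shallow architectures and proposed the triangular architecture as a test case for deep ones. Šíma (1994) proved this case NP-complete. Further hardness results for deep architectures are due to Windisch (2005) and Doron-Arad (2025). They leave the positive question open: which constraints make networks of arbitrary depth learnable?

E.B. Baum suggested two freedoms that the loading problem denies to the learner. The learner may choose the architecture (Baum 1991a) and may ask for the responses to chosen stimuli (Baum 1991b). Under cryptographic assumptions, even both together do not suffice for general networks (Angluin and Kharitonov 1995).

The closest positive results at unbounded depth concern trees. Monotone read-once formulas can be learned from membership queries (Angluin, et al. 1993), and nonoverlapping perceptron networks from examples and queries (Hancock, et al. 1994). These algorithms need no input order, but each signal may be used only once. Certain circuits with shared signals can be learned if the learner may also overwrite hidden nodes (Angluin, et al. 2009). The triangular architecture is far from a tree. It is a piece of a grid, and an input can reach the output along exponentially many paths.

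We prove that monotone networks of bounded fan-in, drawn upward without crossings from inputs in a known order, are exactly learnable in polynomial time from membership queries. No hidden node is observed, and no examples or counterexamples are needed. If $k$ nodes send inhibitory or crossing wires, the cost for fixed fan-in is $n^{O(k+1)}$ (Theorem 1), and the order of this exponent is optimal (Theorem 3). For fan-in two and $k=0$, the result can be loaded into a larger, padded triangular architecture (Theorem 2). To our knowledge, no polynomial query algorithm was known even for triangular networks of AND and OR nodes.

Queries are essential here. Our class contains the monotone read-once formulas with leaves in the input order. Predicting these from random examples, under arbitrary distributions, is as hard as predicting all formulas (Kearns, et al. 1987), which would break RSA (Kearns and Valiant 1994).

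We use several earlier ideas. The interval structure of planar monotone computations underlies the evaluation algorithms of Goldschlager (1980) and Dymond and Cook (1989). Beynon and Buckle (1987) characterized the functions of planar monotone circuits and constructed such circuits from the lists of all prime implicants and clauses. These lists may be exponentially long, and Theorem 2 replaces them by polynomially many queries. Tables of distinguishing contexts come from Angluin (1987) and from distributional learning of grammars (Clark and Eyraud 2007; Clark 2010), where examples or counterexamples supply the contexts. Our main step, Lemma 3, shows that the learner can find every context it needs by itself.

## 2. The Learning Problem for Planar Architectures

A **network** has inputs $1,\ldots,n$, placed in this order on a horizontal line. The other nodes lie above the line at distinct heights, and the highest one is the output. Every wire leads to a strictly higher node and is of one of two kinds.

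(i) An **ordinary** wire is drawn as a strictly rising polygonal arc. It meets nodes and other ordinary wires only at its ends. At most $r$ ordinary wires enter any node, where $r\ge2$.

(ii) An **exceptional** wire is not drawn. A node from which an exceptional wire leaves is called a **tap**. Inputs may be taps.

Each non-input node computes a Boolean function that is monotone (nondecreasing) in its ordinary arguments for every setting of its exceptional ones. With $r$ understood, $\mathcal P_k$ denotes the class of functions computed by networks with at most $k$ taps. The class of constants is denoted by $\mathcal P_{-1}$. Fixing some variables to constants, and keeping the order of the others, preserves membership in $\mathcal P_k$.

The **triangular architecture** on $n$ inputs has $n-1$ layers, and the $i$-th node of a layer reads entries $i$ and $i+1$ of the layer below. With monotone node functions it is a network without taps, after a slight perturbation of heights. More generally, take any layered network of threshold units of fan-in at most $r$. If the removal of $k$ wires leaves no crossing and no negative weight, then its function belongs to $\mathcal P_k$.

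The learner receives $n,r,k$ and may ask **membership queries**, that is, obtain $f(x)$ for words $x\in\{0,1\}^n$ of its choice. It **learns** $f$ if it outputs a program that computes $f$ on all $2^n$ words. In time bounds we assume $n\ge2$.

We need some notation for words. A **block** is a maximal interval of equal symbols. A **coloured interval** $A$ is an interval of positions together with a bit, and $f|A$ is the restriction of $f$ that fixes these positions to that bit. Blocks of bits are regarded as coloured intervals. The **hull** of a set of positions is the smallest interval containing it.

A **probe** is a word $w\in\{0,1,*\}^n$ whose stars form one nonempty interval, its **band**. Replacing the stars by the bit $s$ gives the word $w^s$. The probe is **critical** if $f(w^0)\ne f(w^1)$.

A **$t$-pattern** is a partial word consisting of one starred interval and at most $t$ coloured intervals, all disjoint. A probe **matches** a pattern if it extends the pattern and has no further stars.

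A **table** for $f$ assigns to some of the $(r+2)$-patterns an **entry**, which is a critical probe matching that pattern. The table is **complete** if every $r$-pattern matched by some critical probe has an entry.

A table lets us simplify a nonconstant word $x$. Take a block $B$ of $x$ and at most $r$ other blocks. If the pattern formed by these blocks, with $B$ starred, has no entry, we may complement $B$. We call this a **flip**. It decreases the number of blocks, and it preserves the value of $f$ if the table is complete. A word that admits no flip is **reduced**.

For example, the triangle on four inputs with AND in the first layer and OR elsewhere computes
$$f=x_1x_2\vee x_2x_3\vee x_3x_4.$$
No critical probe begins with $0{*}0$, and $000{*}$ is not critical. Hence two flips give $0101\to0001\to0000$.

## 3. The Tractability of Learning Planar Architectures

For a nonconstant $f\in\mathcal P_k$, fix a network for $f$ with at most $k$ taps in which no node computes a constant. Such a network exists, because constant nodes can be deleted and their values substituted into their successors.

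Let $p$ be a lowest tap, or the output if there is no tap. The **base** consists of all nodes not higher than $p$, including the inputs. No exceptional wire enters the base, so its nodes compute nonconstant monotone functions of the inputs. A coloured interval of colour $c$ **forces** a base node if the node has value $c$ whenever all inputs in the interval do. We use three facts.

**(F1)** If $A$ forces $p$, then $f|A\in\mathcal P_{k-1}$. Indeed, either a tap becomes constant and can be deleted, or the output becomes constant.

**(F2)** Suppose that a non-input base node has value $c$ on some word. Then some predecessor has value $c$. Moreover, the node keeps the value $c$ on any word on which all such predecessors keep it. This holds because its node function is monotone and nonconstant.

**(F3)** If $A$ forces $u$, then some directed path from an input in $A$ to $u$ consists of nodes forced by $A$. To see this, consider the word equal to the colour $c$ of $A$ on $A$ and to $1-c$ elsewhere. By monotonicity, the forced nodes are exactly the base nodes with value $c$ on this word. Now descend from $u$ using (F2).

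### Lemma 1

*Let $P$ and $Q$ be directed paths from inputs $i$ and $j$ to a base node $v$. Suppose that the words $x,x'$ agree at all positions $\le i$ and at all positions $\ge j$. If every node of $P$ and $Q$ has the same value on $x$ as on $x'$, then $f(x)=f(x')$.*

**Proof:**

We may assume $i<j$, since otherwise $x=x'$. Then $v$ is not an input, so no input is a tap. Cut the paths at their lowest common node. Together with the segment from $i$ to $j$ they form a simple closed curve.

Call a node *inner* if it lies strictly inside this curve or is an input strictly between $i$ and $j$. Inner nodes are lower than $v$, so none is a tap or the output. Every wire leaving an inner node is therefore ordinary. It cannot cross the curve, so it ends at an inner node or on $P\cup Q$. By induction on height, every node that is not inner has the same value on $x$ and $x'$. □

### Lemma 2

*Let $f\in\mathcal P_k$, $k\ge0$. If a nonempty word $x$ is reduced with respect to a table for $f$, then $f|A\in\mathcal P_{k-1}$ for some block $A$ of $x$.*

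**Proof:**

This is clear for constant $f$. Otherwise, by (F1), it suffices to show that every base node is forced by a block of $x$.

Suppose that $v$ is the lowest base node for which this fails, and let $c$ be its value on $x$. It is not an input. Choose a forcing block for each predecessor of value $c$. By (F2), these at most $r$ blocks together guarantee the value $c$ at $v$, so at least two of them are distinct. Let $B$ be a block of colour $1-c$ between the leftmost and the rightmost of them.

By (F3), there are paths from these two blocks to $v$ whose nodes have value $c$ on every word containing the chosen coloured intervals. By Lemma 1, no critical probe matches the pattern formed by the chosen blocks and the starred $B$. Thus $B$ can be flipped, a contradiction. □

We now describe two mutually recursive procedures. $\mathrm{TABLE}_k(f)$ constructs a table. $\mathrm{TEST}_k(f,g)$ looks for a word on which two functions of the same ordered variables differ. Both access their arguments only through membership queries.

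To **paint** an interval is to overwrite it with one of the symbols $0,1,*$. To **record** a probe, we test whether it is critical. If it is, we make it the entry of every $(r+2)$-pattern that it matches and that has no entry yet.

**$\mathrm{TABLE}_k(f)$, for $k\ge0$:**

I) For every $(r+3)$-pattern $\rho$, run $\mathrm{TEST}_{k-1}(f|\rho^0,f|\rho^1)$, where $\rho^s$ is $\rho$ with its stars replaced by $s$. If a word is returned, combine it with $\rho$ and record the resulting probe.

II) For every entry, including those created during this step, record all probes obtainable from it by painting at most $2r+4$ intervals in succession.

**$\mathrm{TEST}_k(f,g)$, for $k\ge0$:**

I) Compute $\mathrm{TABLE}_k(f)$ and $\mathrm{TABLE}_k(g)$. Compare $f$ with $g$ on $w^0$ and $w^1$ for every entry $w$ of either table.

II) For every set $\varphi$ of at most two disjoint coloured intervals, run $\mathrm{TEST}_{k-1}(f|\varphi,g|\varphi)$.

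$\mathrm{TEST}_{-1}$ just compares its arguments on the zero word. Each TEST returns a word on which $f$ and $g$ differ if it has encountered one. The procedures halt on arbitrary functions, and a returned word is always a true disagreement. We call $\mathrm{TEST}_k$ **correct** if it returns a word whenever $f,g\in\mathcal P_k$ are different.

### Lemma 3

*If $\mathrm{TEST}_{k-1}$ is correct and $f\in\mathcal P_k$, then $\mathrm{TABLE}_k(f)$ is complete.*

**Proof:**

The idea is to simplify a critical probe until step I applies, and to show that step II can undo each simplification in any context.

We may assume that $f$ is nonconstant. The **window** of a probe consists of its band and the at most two blocks adjacent to the band. For a set $M$ of at most $r$ blocks of a probe $w$, let $\pi(w,M)$ be the restriction of $w$ to its window and $M$. This is an $(r+2)$-pattern.

We prove, by induction on the number of blocks of $w$, that $\pi=\pi(w,M)$ has an entry whenever $w$ is critical. This suffices. Every $r$-pattern matched by $w$ is contained in some $\pi(w,M)$, so it is matched by the recorded entry of $\pi(w,M)$.

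Let $I$ be the band of $w$, and let $Z_s$ be the block of $w^s$ containing $I$. The window is $Z_0\cup Z_1$. Call a base node *quiet* if it has the same value on $w^0$ and $w^1$. Otherwise call it *active*; by monotonicity, its value on $w^s$ is then $s$.

A quiet node is *settled* if it is forced by a block of bits of $w$. We choose one such block as its *support*. An active node is *settled* if it is forced both by $Z_0$ and by $Z_1$. All inputs are settled.

Suppose first that $p$ is settled. Let $\rho$ be $\pi$, extended by the support of $p$ if $p$ is quiet. By (F1), both $f|\rho^0$ and $f|\rho^1$ belong to $\mathcal P_{k-1}$. They differ because $w$ is critical. Hence step I records a critical probe matching $\rho$, and $\pi$ has an entry.

From now on, let $v$ be the lowest unsettled base node. All its predecessors are settled.

*Simplifying the probe.* We define a set $S$ of at most $r$ supports, an interval $H$, and a probe $w'$ that equals $w$ outside $H$.

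a) *The node $v$ is quiet, with value $c$.* Let $S$ consist of the supports of its quiet predecessors of value $c$. Apply (F2) to $w^{1-c}$, on which the active predecessors have value $1-c$. It shows that $v$ has value $c$ on every word agreeing with $w$ on $S$. Since $v$ is unsettled, $S$ has at least two members. Let $H$ be their hull.

By (F3) and Lemma 1, two words that agree with $w$ on $S$ and with each other outside $H$ have the same value of $f$. Since $w$ is critical, $I$ must lie outside $H$. Obtain $w'$ by painting $H$ with $c$.

b) *The node $v$ is active.* Let $S$ consist of the supports of all its quiet predecessors. Applying (F2) to $w^s$ gives, for $s=0,1$:

> (1) The node $v$ has value $s$ on every word that equals $s$ on $Z_s$ and on all members of $S$ of colour $s$.

Let $H_s$ be the hull of $Z_s$ and the members of $S$ of colour $s$. Put $H=H_0\cup H_1$. Obtain $w'$ by putting $*$ on $H_0\cap H_1$ and $s$ on $H_s\setminus H_{1-s}$.

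If all members of $S$ lay in the window, (1) would make $v$ settled. So $H$ strictly contains the window of $w$. On $H$, the probe $w'$ consists of its band, which contains $I$, and at most one constant piece on each side.

In both cases $H$ is a union of blocks of $w$, every block of $w$ lies within a block of $w'$, and $w'$ has fewer blocks than $w$.

*Claim.* Let $u$ be a probe that has the same band as $w'$ and agrees with $w'$ on $H$. Let $z$ be a probe with band $I$ that agrees with $u$ outside $H$. Suppose that $z$ agrees with $w$ on $S$ and on the part of the window of $w$ inside $H$. Then $f(z^s)=f(u^s)$ for $s=0,1$.

In case a) we have already shown this. In case b), fix $s$. By (1), $v$ has value $s$ on both $z^s$ and $u^s$.

The leftmost block $A$ of $w$ in $H$ keeps its symbol in $w'$. This is clear if $A=I$. If $A$ has colour $c$, then $H_{1-c}$ does not contain it, because $H_{1-c}$ begins with $I$ or with a block of colour $1-c$.

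We choose a path from an input $i$ to $v$ as follows.

- If $A$ lies outside the window of $w$, it is the support of a predecessor of $v$. Both words have the colour of $A$ on $A$, and they agree to the left of $A$. Use (F3) to reach that predecessor from some $i\in A$.
- If $A$ lies in the window, the two words agree up to the right end of $I$. Both equal $s$ on $Z_s$, so they agree up to the right end of $Z_s$. The node $v$ has an active predecessor, which is forced by $Z_s$. Use (F3) to reach it from some $i\in Z_s$.

In either case the two words agree at all positions $\le i$ and give the same values along the path. The symmetric construction gives such a path from an input $j$, with agreement at all positions $\ge j$. Lemma 1 proves the claim.

*Undoing the simplification.* The claim with $u=w'$ and $z=w$ shows that $w'$ is critical. Let $M'$ consist of the blocks of $w'$ that contain members of $M$. By induction, $\pi'=\pi(w',M')$ has an entry $u$. The window of $w$ lies within that of $w'$, so the domain of $\pi$ lies within the domain of $\pi'$.

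If $H$ is disjoint from the domain of $\pi$, then $u$ matches $\pi$ and we are done.

Otherwise $H$ lies within the domain of $\pi'$. In case a), $H$ lies in one block of $w'$, and this block meets the domain of $\pi'$, which is a union of blocks. In case b), $H$ lies in the window of $w'$. Thus $u$ agrees with $w'$ on $H$.

Starting from $u$, paint $H$ with $0$. Then paint the members of $S$, and the blocks of $\pi$ lying in $H$, with their symbols in $w$. This takes at most $1+r+(r+3)=2r+4$ paintings. The resulting probe $z$ matches $\pi$, and it is critical by the claim. Step II records it. □

### Lemma 4

*$\mathrm{TEST}_k$ is correct for every $k\ge-1$.*

**Proof:**

The case $k=-1$ is clear. Let $f,g\in\mathcal P_k$ be different, and assume that $\mathrm{TEST}_{k-1}$ is correct. If there are no variables, step II succeeds with $\varphi$ empty.

Otherwise, note that both tables are complete by Lemma 3. Suppose that step I finds no disagreement. Then every entry of either table is critical for both functions. So the same $r$-patterns have entries in both tables, and the same flips are allowed.

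Take a word on which $f$ and $g$ differ, and apply flips until a reduced word $x$ is reached. We still have $f(x)\ne g(x)$. By Lemma 2, $x$ has blocks $A,A'$ with $f|A\in\mathcal P_{k-1}$ and $g|A'\in\mathcal P_{k-1}$. Step II succeeds with $\varphi=\{A,A'\}$. □

We can now state the main result.

### Theorem 1

*Given $n,r,k$ and the input order, a deterministic algorithm learns every $f\in\mathcal P_k$, $k\ge0$, from membership queries in time $n^{O(r(k+1))}$. The returned program runs within the same bound.*

**Proof:**

There are $n^{O(r)}$ patterns and $n^{O(r)}$ sequences of at most $2r+4$ paintings. Each procedure of level $k$ therefore performs $n^{O(r)}$ steps of its own and makes $n^{O(r)}$ calls of $\mathrm{TEST}_{k-1}$. Its total time is $n^{O(r(k+1))}$.

Consider all restrictions $g$ of $f$ obtained by successively fixing at most $k+1$ coloured intervals of the remaining variables. There are $n^{O(k+1)}$ of them, and all belong to $\mathcal P_k$. For each, the learner stores $\mathrm{TABLE}_k(g)$ and the value of $g$ on the zero word. These tables are complete by Lemmas 3 and 4. A nonconstant function has a critical probe with one star, so $g$ is constant exactly when its table is empty.

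The returned program evaluates $g$ on a word as follows, starting with $g=f$. If the table of $g$ is empty, it outputs the stored value. Otherwise it applies flips until the word is reduced. It then tries every block $A$ of the reduced word, recursively evaluating $g|A$ on the rest of that word. A branch that would fix more than $k+1$ intervals is abandoned.

Every step preserves the value to be computed, so every output is right. By Lemma 2, some branch lowers the index of the class at each step. It reaches a constant after at most $k+1$ steps. There are at most $n^{k+1}$ branches. □

Lemma 4 also has a consequence for networks that are given explicitly.

### Corollary

*Equivalence of two networks with the same input order, ordinary fan-in at most $r$ and at most $k$ taps each can be decided with $n^{O(r(k+1))}$ steps and evaluations of the networks.*

**Proof:**

Run $\mathrm{TEST}_k$. □

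## 4. Loading the Result into a Triangular Architecture

In this section $r=2$ and $k=0$. This covers all monotone configurations of the triangular architecture. It also covers networks without taps built from AND and OR nodes of unbounded fan-in, since such nodes can be replaced by small binary trees.

A **row program** transforms a row of bits into a single bit by steps of two kinds. A *deletion* removes an entry. An *insertion* places between two adjacent entries a monotone function of those two, or places at an end of the row a monotone function of the end entry.

Every nonconstant $f\in\mathcal P_0$ has a row program that inserts only nonconstant functions. To obtain it, sweep a horizontal line upward through a network without constant nodes, listing the values of the wires that it meets. The wires entering a node are adjacent just below it. So passing an input or another node amounts to insertions and deletions.

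### Lemma 5

*For every nonconstant $f\in\mathcal P_0$ with $r=2$, there is a function $\lambda$ from coloured intervals to $\mathbb N\cup\{\infty\}$ with the following properties.*

*(i) If $A\subseteq B$ have the same colour, then $\lambda(A)\le\lambda(B)$.*

*(ii) Let $B$ be a block with least $\lambda$ in a nonconstant word $x$. Then no critical probe matches the pattern formed by the starred $B$ and its neighbouring blocks.*

**Proof:**

Fix a row program as above. For $A$ of colour $c$, let $e_A$ be the word equal to $c$ on $A$ and to $1-c$ elsewhere. Let $\lambda(A)$ be the first step after which the run on $e_A$ contains no $c$, or $\infty$ if there is none. Monotonicity gives (i).

In the run on $x$, label each initial entry with its block. An inserted entry takes the label of an argument having the same value. Labels stay in their left-to-right order. Only one entry remains at the end, so there is a first step $\tau$ at which a label disappears. Up to and including this step, the following hold for every block $A$:

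- entries labelled $A$ have the colour of $A$ on every word agreeing with $x$ on $A$;
- in the run on $e_A$, all other entries have the opposite colour.

Both assertions follow by induction on the steps. They are immediate for deletions and for insertions whose arguments have the same label.

Otherwise the two arguments are labelled by adjacent blocks and have opposite values. Suppose that the new entry takes the label $D$, of colour $c$. By monotonicity, its value is $c$ whenever its argument labelled $D$ has value $c$. This gives the first assertion. For the second, let $A\ne D$. If $A$ labels the other argument, the arguments have the same values on $e_A$ as on $x$. If not, both have the colour opposite to $A$ on $e_A$.

It follows that the label disappearing at step $\tau$ is the unique block $B$ with least $\lambda$.

Take two words that differ only on $B$ and agree with $x$ on the neighbours of $B$. Through step $\tau$, their runs agree at all entries not labelled $B$. Indeed, if such an entry has an argument labelled $B$, then its own label is a neighbour of $B$, and the first assertion fixes its value. After step $\tau$ the two rows are identical. □

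### Theorem 2

*Let $r=2$ and $f\in\mathcal P_0$. Given the input order and membership queries, one can find in deterministic polynomial time a number $q=O(n^4)$ and a monotone configuration of the triangular architecture on $n+2q$ inputs whose response to $0^qx0^q$ is $f(x)$ for every $x$.*

**Proof:**

Compute a complete table. The constant case is trivial, so assume that $f$ is nonconstant. We construct a row program that eliminates the possible blocks one at a time.

Call a coloured interval *proper* if it is not all of $[1,n]$. We maintain a family $\mathcal D$ of proper coloured intervals, initially empty, which is closed under taking subintervals of the same colour. A word is *normal* if none of its blocks is in $\mathcal D$. A proper $B\notin\mathcal D$ is *removable* if:

- all strictly smaller subintervals of $B$ of the same colour belong to $\mathcal D$;
- in every normal word having $B$ as a block, the pattern formed by the starred $B$ and its neighbours has no entry.

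Removability can be tested in polynomial time. There are $O(n^2)$ choices of neighbours. For each, dynamic programming over positions and colours decides whether it extends to a normal word.

As long as some proper interval remains outside $\mathcal D$, one of them is removable. Choose one with least $\lambda$ and, subject to that, minimal under inclusion. The two conditions follow from the two parts of Lemma 5. The algorithm does not know $\lambda$; it takes any removable $B$.

Now apply the map that complements $B$ when it occurs as a block and leaves other words unchanged. On normal words this map preserves $f$. Its results are normal for $\mathcal D\cup\{B\}$, because the merged block contains a former neighbour of $B$, which is not in $\mathcal D$. Add $B$ to $\mathcal D$ and repeat. After $O(n^2)$ rounds only constant words are normal. Their common bit is the value of $f$, so we finish by deleting all entries but one.

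We must implement each round on normal words. Suppose that $B$ has colour $1$; the other case is dual. Let $y_1,\ldots,y_m$ be the entries in the positions of $B$. Let $a,b$ be the entries just outside, taken to be $0$ if absent. In a normal word, a block of ones contained in $B$ must equal $B$. Hence the required new entries are
$$y'_t=(a\wedge y_1\wedge\cdots\wedge y_t)\vee(y_t\wedge\cdots\wedge y_m\wedge b).$$

Insert $m$ extra copies of $a$ before $y_1$ and $m$ extra copies of $b$ after $y_m$. To these $3m$ entries apply $m$ triangular layers of AND, followed by $m$ triangular layers of OR. The AND layers produce $a\wedge y_1\wedge\cdots\wedge y_i$ for $i=1,\ldots,m$, followed by $y_h\wedge\cdots\wedge y_m\wedge b$ for $h=1,\ldots,m$. The $t$-th final entry is the OR of those with $i\ge t$ and those with $h\le t$, which is $y'_t$. (This is the opening operation of mathematical morphology.) A round takes $O(n^2)$ steps, so the program has $O(n^4)$ steps.

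Finally, let $q$ be the number of insertions, and pad the row with $q$ zeros on each side. Each step becomes one triangular layer.

- To delete entry $j$, the nodes $i<j$ copy their left argument and the others copy their right argument.
- To insert between entries $j$ and $j+1$, node $j$ computes the new entry. The nodes $i<j$ copy their right argument, and the nodes $i>j$ copy their left argument. This consumes one padding entry on each side.

At the end, the only remaining entry is $f(x)$. □

## 5. The Cost of Inhibition and Crossings

The following bounds need no complexity assumption. They hold for randomized learners with unlimited computing time and arbitrary output programs.

### Theorem 3

*Suppose that a learner asks at most $Q$ membership queries and learns every target in one of the following classes with probability at least $1/2$.*

*(i) For triangular networks of threshold units with $k$ negative weights, where $1\le k<n$, we have $2(Q+1)\ge\binom{n-1}{k}$.*

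*(ii) For networks of two-input AND and OR nodes with $2k$ exceptional wires, where $1\le k\le n/2$, we have $2(Q+1)\ge\lfloor n/k\rfloor^k$.*

*(iii) For triangular networks over {OR, NAND}, where $n\ge4$, we have $2(Q+1)\ge(4/3)^{\lfloor(n-1)/2\rfloor}$.*

**Proof:**

We use a randomized form of the adversary argument of Angluin (1988). Suppose that a random target $f$ is never equal to a fixed function $f_0$, but $\Pr[f(x)\ne f_0(x)]\le\varepsilon$ for each $x$.

Fix the learner's random choices and answer its queries according to $f_0$. The actual run deviates from this one with probability at most $Q\varepsilon$. The function output in the simulated run equals $f$ with probability at most $\varepsilon$, since it either is $f_0$ or differs from $f_0$ at some fixed word. Thus the success probability is at most $(Q+1)\varepsilon$.

(i) Take the conjunction of all inputs, with a random set of $k$ of the first $n-1$ inputs negated. The first layer computes these $n-1$ literals, its last node also requiring $x_n$. All higher nodes are AND. Here $f_0=0$ and $\varepsilon=1/\binom{n-1}{k}$.

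(ii) Use $k$ consecutive groups of $m=\lfloor n/k\rfloor$ inputs. Choose a random position $i_j$ in group $j$, and let $t_j$ be the AND of the other inputs of that group. Put
$$f_0=\bigvee_j(t_j\wedge x_{i_j}),\qquad f=f_0\vee\bigwedge_j t_j.$$
The function $f_0$ does not depend on the choices. The network for $f$ can be drawn without crossings once the two wires entering each node $t_j\wedge x_{i_j}$ are declared exceptional. The two functions differ exactly when the zeros within the groups are at $i_1,\ldots,i_k$. So $\varepsilon=m^{-k}$.

(iii) Choose the first-layer functions independently and uniformly from {OR, NAND}. Use NAND in the second and third layers and OR above them. The output is $0$ exactly when the first layer has no two adjacent ones.

Such a stimulus always exists. The odd-numbered first-layer nodes read disjoint pairs of inputs, so all of them can be made $0$. On the other hand, for a fixed stimulus each first-layer node is $1$ with probability at least $1/2$, independently of the others. Splitting these nodes into disjoint adjacent pairs gives $\varepsilon=(3/4)^{\lfloor(n-1)/2\rfloor}$ with $f_0=1$. □

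Parts (i) and (ii) show that inhibition alone, or crossings alone, force an exponent linear in $k$. Depth does not appear in the upper bound at all.

Two questions remain open. We do not know whether the input order can be learned as well. Nor do we know whether a monotone triangular target can be loaded with queries, in polynomial time, into the triangle of its own depth without padding.
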